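\documentclass[10pt]{amsart}
\usepackage{geometry,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\re}{\mathbb R}
\newcommand{\de}{\mathrm d}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\tod}{\overset{d}{\underset{n\to\infty}{\longrightarrow}}}
\allowdisplaybreaks

\title[Empirical $L^2$-distance tests without identifiability]{Empirical $L^2$-distance test statistics for ergodic diffusions without identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
De Gregorio and Iacus proved that the empirical $L^2$-distance between the quasi-likelihoods of a discretely observed ergodic diffusion is asymptotically $\chi^2$ in regular parametric models. We study the same statistic when the parameter may be unidentifiable, on the boundary or infinite-dimensional, and the Fisher information may be singular. We couple the statistic, with an explicit error bound, to the squared norm of the projection of a white noise on the rescaled model. The only requirement on the parametrization is an inequality between two norms, which holds in all regular models and in all real-analytic ones. For analytic models we obtain the limit law, show that its tail is at most a constant multiple of the $\chi^2$ tail, and construct tests whose level is controlled uniformly over the parameter space. If drift and diffusion coefficient share parameters, the limit law can change with the sampling scheme, at finitely many critical exponents.
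\end{abstract}

\maketitle

\section{Introduction}

Let $W$ be a standard Brownian motion on a complete filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},P)$, and let $X$ solve the scalar equation
\begin{equation}\label{sde}
\de X_t=b(\theta,X_t)\de t+\sigma(\theta,X_t)\de W_t,\qquad X_0=x_0 .
\end{equation}
The unknown parameter ranges over a set $\Theta$ and has true value $\theta_0$. We say that the parameters are \emph{separate} if $\theta=(\alpha,\beta)\in\Theta_\alpha\times\Theta_\beta=\Theta$, the drift depends only on $\alpha$, and $\sigma$ depends only on $\beta$. The data are $X_i:=X_{i\Delta_n}$, $0\le i\le n$. Throughout the paper, for a fixed integer $p\ge2$,
\begin{equation}\label{design}
\Delta_n\to0,\qquad n\Delta_n\to\infty,\qquad n\Delta_n^p\to0 .
\end{equation}

Estimation under this scheme is well understood in regular models; see \cite{kess,gobet,uchyos}. S{\o}rensen \cite{sor} shows that martingale estimating functions do not need the last condition in \eqref{design}. As for testing, Kitagawa and Uchida \cite{kituch} treated statistics of likelihood ratio, Wald and Rao type. Two-step versions appear in \cite{kawuch}, noisy data in \cite{nakuch}, and $\phi$-divergences in \cite{DGIphi}. De Gregorio and Iacus \cite{DGI} proposed the statistic
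\begin{equation}\label{stat}
T_{p,n}(\theta,\theta'):=\sum_{i=1}^n[\ell_{p,i}(\theta)-\ell_{p,i}(\theta')]^2,
\end{equation}
where $\ell_{p,i}$ is the $i$-th term of Kessler's contrast \cite{kess}. Their main result \cite[Theorem 3]{DGI} is that $T_{p,n}(\hat\theta_{p,n},\theta_0)$ converges in law to $\chi^2_m$, where $\hat\theta_{p,n}$ minimizes the contrast over $\Theta\subset\re^m$.

That theorem concerns separate parameters, coefficients three times differentiable in $\theta$, and an identifiable interior point $\theta_0$. Through the asymptotic normality of $\hat\theta_{p,n}$ it also uses a nonsingular Fisher information. The other tests just quoted rest on similar conditions. These conditions exclude common situations. For instance, if one tests a linear drift against a smooth transition between two regimes, the location and the steepness of the transition have no meaning under the null hypothesis.

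For independent data and time series such problems have a long history; see \cite{chernoff,davies,DCG,rot,drton}, and \cite{AC} for uniformity near a loss of identification. The results closest to ours concern independent observations. Liu and Shao \cite{liushao} express the limit of the likelihood ratio through the supremum of a Gaussian process, provided the normalized scores form a Donsker class. Watanabe \cite{wat} treats analytic models by resolution of singularities. For stochastic processes, J.~Yoshida and N.~Yoshida \cite{YY} study quasi-likelihood and penalized estimators under non-standard conditions, and Su and Chan \cite{suchan} test for a threshold in the drift of a diffusion. We know of no general theory of tests in singular models under the scheme \eqref{design}. Here the two coefficients are estimated at different rates, so the localized model need not approach a cone, even when it is algebraic.

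We consider the problem
\[
H_0:\theta\in\Theta_0\quad\text{vs}\quad H_1:\theta\notin\Theta_0,
\]
for a nonempty set $\Theta_0\subset\Theta$; the case studied in \cite{DGI} is $\Theta_0=\{\theta_0\}$. We keep the statistic \eqref{stat} and the scheme \eqref{design}, and prove the following.
\begin{itemize}
\item The statistic can be coupled, with an explicit error, to its analogue in a white noise model (Theorem \ref{main}). The set $\Theta$ is arbitrary and may depend on $n$. All the conditions on the parametrization listed above are replaced by a bound on one ratio of norms, which is allowed to grow with $n$. No limiting cone or fixed Donsker class of scores is required.
\item The $\chi^2$ limit of \cite{DGI} is the special case in which the localized model approaches a linear space (Theorem \ref{limit}).
\item In every real-analytic model the ratio of norms is bounded. We find the limit law and compare its tail with that of $\chi^2_m$ (Theorem \ref{analytic}), and we obtain tests with uniformly controlled level (Theorem \ref{uniform}).
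\end{itemize}
We use $p$ derivatives in the state variable. This is the number assumed in \cite{DGI} when $p$ is even, and one more when $p$ is odd.

Section \ref{not} fixes the notation and the assumptions. Section \ref{prel} recalls the contrast and defines the projection of a white noise. The results are stated in Section \ref{test}. Section \ref{ex} works out some examples, which show how far the $\chi^2$ approximation can fail. All proofs are in Section \ref{proofs}.

\section{Notations and assumptions}\label{not}

The following conventions are used.
\begin{itemize}
\item $b_\theta:=b(\theta,\cdot)$, $\sigma_\theta:=\sigma(\theta,\cdot)$ and $c_\theta:=\sigma_\theta^2$. The subscript $0$ stands for $\theta_0$.
\item $L_\theta f:=b_\theta f'+\frac12c_\theta f''$, and $(P_t)$ is the transition semigroup under $\theta_0$. Probabilities are computed under $\theta_0$, and are outer probabilities when necessary. We write $E^{i-1}:=E[\,\cdot\,|\mathcal F_{(i-1)\Delta_n}]$, and $\|\cdot\|_k$ for the norm of $L^k(P)$.
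\item For a fixed $q\ge0$, $\mathbb B$ is the Banach space of the functions $f\in C^p(\re)$ such that
\[
|f|_p:=\max_{0\le j\le p}\sup_x(1+|x|)^{-q}|f^{(j)}(x)|<\infty .
\]
\item $C$ is a positive constant and $R$ is a function of the form $C(1+|x|)^C$. Both may change from line to line. In Theorem \ref{main} and its proof they depend only on $p$, $q$ and the bounds in $A_1$--$A_5$.
\item We only consider $n$ so large that $\Delta_n\le1\le n\Delta_n$.
\end{itemize}

The sets $\Theta$ and $\Theta_0$ may depend on $n$, but $b_0$, $\sigma_0$ and the bounds below may not.
\begin{itemize}
\item[$A_1.$] (Existence and uniqueness) $b_0$ and $\sigma_0$ are globally Lipschitz.
\item[$A_2.$] (Ergodicity) $X$ has an invariant law $\pi_0$ with finite moments of all orders, and $t^{-1}\int_0^tf(X_s)\de s\to\pi_0(f)$ in probability for every bounded Borel $f$.
\item[$A_3.$] (Ellipticity) $\inf_{\theta,x}\sigma(\theta,x)>0$.
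\item[$A_4.$] (Moments) $\sup_tE|X_t|^k<\infty$ for every $k\ge0$.
\item[$A_5.$] (Smoothness in $x$) $\sup_\theta(|b_\theta|_p+|c_\theta|_p)<\infty$.
\end{itemize}
These assumptions involve no topology on $\Theta$. The density of $\pi_0$ is proportional to
\begin{equation}\label{dens}
c_0(x)^{-1}\exp\Big(\int_0^x\frac{2b_0(y)}{c_0(y)}\,\de y\Big),
\end{equation}
so its distribution function $F_0$ is continuous and strictly increasing. Let $\pi_n$ be the empirical measure of the first $n$ observations and $F_n$ its distribution function. Our error bounds are expressed through
\[
\omega_n:=\sup_yE|F_n(y)-F_0(y)|,\qquad \delta_n:=\omega_n+\Delta_n+n\Delta_n^p .
\]
Lemma \ref{emp} shows that $\delta_n\to0$. It also gives $\omega_n\le C(n\Delta_n)^{-1/2}$ under the optional condition
\begin{itemize}
\item[$B_1.$] (Mixing) $\|P_t(x,\cdot)-\pi_0\|_{TV}\le R(x)e^{-t/C}$ for all $x$ and $t$.
\end{itemize}

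We call the model \emph{analytic} if it does not depend on $n$ and there is a connected open set $U\subset\re^m$ such that:
\begin{itemize}
\item[(i)] $\Theta=\{\theta\in U:\varrho_1(\theta)\ge0,\dots,\varrho_l(\theta)\ge0\}$ is compact, with $\varrho_j$ real-analytic on $U$;
\item[(ii)] $\theta\mapsto b_\theta$ and $\theta\mapsto c_\theta$ extend to real-analytic maps $U\to\mathbb B$, that is, to maps given locally by power series converging absolutely in $\mathbb B$.
\end{itemize}
Coefficients that are polynomial in $\theta$ with values in $\mathbb B$, as in the Vasicek model, satisfy (ii). So does the smooth transition model
\[
\de X_t=\Big(-\alpha_1X_t+\sum_{j=1}^k\alpha_{2j}\tanh(\alpha_{3j}X_t+\alpha_{4j})\Big)\de t+\beta\,\de W_t
\]
on a compact box where $\alpha_1,\alpha_{3j},\beta>0$. This follows from Cauchy's estimates, since the derivatives of $\tanh$ are bounded on $\{|\mathrm{Im}\,z|\le(1+|\mathrm{Re}\,z|)/4\}$. This model is not identifiable at a point where some $\alpha_{2j}$ vanishes.

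\section{Preliminaries on the quasi-likelihood function and on white noise}\label{prel}

Let $k_0:=[p/2]$. Omitting $\theta$, the It\^o--Taylor coefficients of the conditional mean and variance of an increment are
\[
\mu_j:=\frac{L^{j-1}b}{j!},\qquad
\gamma_{j+1}(x):=\frac{L^j[c+2(\cdot-x)b](x)}{(j+1)!}-\sum_{r=1}^j\mu_r(x)\mu_{j+1-r}(x).
\]
In particular $\gamma_1=c$. Set
\[
a_\theta:=\Delta_n^{-1/2}\sum_{j=1}^{k_0}\Delta_n^j\mu_j,\qquad
v_\theta:=\sum_{j=0}^{k_0}\Delta_n^j\gamma_{j+1},
\]
and let $w_\theta$ and $e_\theta$ be the Taylor polynomials of degree $k_0$, in the variable $\Delta_n$, of $1/v_\theta$ and $\log v_\theta$. With $Y_i:=(X_i-X_{i-1})/\sqrt{\Delta_n}$, the contrast of \cite{kess,DGI} is
\[
l_{p,n}(\theta):=\sum_{i=1}^n\ell_{p,i}(\theta),\qquad
\ell_{p,i}(\theta):=\tfrac12w_\theta(X_{i-1})\big(Y_i-a_\theta(X_{i-1})\big)^2+\tfrac12e_\theta(X_{i-1}).
\]
We denote by $\hat\theta_{p,n}\in\Theta$ and $\tilde\theta_{p,n}\in\Theta_0$ any points where $l_{p,n}$ is within $1/n$ of its infimum over $\Theta$ and over $\Theta_0$, respectively. They need not be unique or consistent.

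\begin{remark}
For $p=2$ one may use the Euler contrast, that is $v=c$, $w=1/c$ and $e=\log c$. All statements and proofs remain valid, with the correction terms set to zero.
\end{remark}

Let $\mathbb H:=L^2(\pi_0;\re^2)$, with norm $\|\cdot\|$ and scalar product $\langle\cdot,\cdot\rangle$. Let $\cL_R$ be the set of locally Lipschitz $f:\re\to\re^2$ with $|f|\le R$ and $|f'|\le R$ almost everywhere. By the Arzel\`a--Ascoli theorem it is compact in $\mathbb H$, and convergence in $\cL_R$ is locally uniform.

Put $I_y:=(y,\infty)$ for $y\ge0$ and $I_y:=(-\infty,y]$ for $y<0$. For a scalar or $\re^2$-valued measure $\nu$ with finite moments, Fubini's theorem gives
\begin{equation}\label{parts}
\nu(f)=f(0)\cdot\nu(\re)+\int\mathrm{sgn}(y)f'(y)\cdot\nu(I_y)\,\de y .
\end{equation}
Hence, if $|f|,|f'|\le R$,
\begin{equation}\label{dual}
|\nu(f)|\le\|\nu\|_R:=R(0)|\nu(\re)|+\int R(y)|\nu(I_y)|\,\de y .
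\end{equation}

A \emph{white noise} is the set function $Z((x,y]):=B(F_0(y))-B(F_0(x))$, where $B$ is a planar Brownian motion. Since $E|Z(I_y)|^2=2\pi_0(I_y)$, we have $E\|Z\|_R<\infty$ for every $R$. We define $Z(f)$ pathwise by \eqref{parts}. This is a version of the Wiener integral, so it is centered Gaussian with $E[Z(f)Z(g)]=\langle f,g\rangle$. It is continuous on each $\cL_R$, because $f_k\to f$ in $\cL_R$ implies $f_k'/R\to f'/R$ in the weak-$*$ topology of $L^\infty$.

A nonempty closed set $\cM\subset\mathbb H$ is \emph{tame} if, for some $R$, every $h\in\cM$ lies in $(1+\|h\|)\cL_R$. By Lemma \ref{stab}, the function
\[
\mathbb G(h):=\tfrac12\|h\|^2-Z(h)
\]
almost surely has exactly one minimizer on a tame set. We call it the \emph{projection} $\Pi_\cM Z$. If $\cC$ is a tame cone, minimizing along each ray shows that
\begin{equation}\label{cone}
\|\Pi_\cC Z\|=\sup\{Z(h):h\in\cC,\ \|h\|\le1\}.
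\end{equation}

\section{Test statistics}\label{test}

We localize the coefficients instead of the parameter. Define
\[
h_n(\theta):=\Big(\sqrt{n\Delta_n}\,\frac{b_\theta-b_0}{\sigma_0},\ \sqrt{\frac n2}\,\frac{c_\theta-c_0}{c_0}\Big)\in\mathbb H,
\]
and let $\cM_n$ and $\cM_n^0$ be the closures of $h_n(\Theta)$ and $h_n(\Theta_0)$. Both are tame, by $A_3$ and $A_5$. We also measure the deviation from $\theta_0$ in the norm of $\mathbb B$ and compare the two sizes:
\[
V_n(\theta):=\sqrt{n\Delta_n}\,|b_\theta-b_0|_p+\sqrt n\,|c_\theta-c_0|_p,\qquad
\Lambda_n:=1+\sup_{\theta\in\Theta}\frac{V_n(\theta)}{1+\|h_n(\theta)\|}.
\]
Finally let $d_n:=\inf_{\theta\in\Theta_0}\|h_n(\theta)\|$, which is zero under $H_0$. The main result is the following.

\begin{theorem}\label{main}
Assume $A_1$--$A_5$ and let $\eta=1/500$. For each $n$ there is a white noise $Z$, defined on an extension of the probability space and not depending on $\Theta$ or $\Theta_0$, with the following property. If
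\begin{equation}\label{cond}
\Lambda_n+d_n\le\delta_n^{-\eta},
\end{equation}
then, with probability at least $1-C\delta_n^\eta$,
\[
\Big|T_{p,n}(\hat\theta_{p,n},\tilde\theta_{p,n})-\|\Pi_{\cM_n}Z-\Pi_{\cM^0_n}Z\|^2\Big|
+\|h_n(\hat\theta_{p,n})-\Pi_{\cM_n}Z\|\le C\delta_n^\eta .
\]
In particular, for $\Theta_0=\{\theta_0\}$ the statistic $T_{p,n}(\hat\theta_{p,n},\theta_0)$ is approximated by $\|\Pi_{\cM_n}Z\|^2$.
\end{theorem}

Since $\delta_n\to0$, condition \eqref{cond} holds for large $n$ whenever $\Lambda_n+d_n$ is bounded. We have not tried to optimize $\eta$. Example \ref{edge} shows that the exponent in \eqref{cond} cannot be taken arbitrarily large. The growth allowed in \eqref{cond} is enough to cover \emph{every} family of sufficiently smooth perturbations supported in a compact interval, whether it is a full nonparametric ball, a sieve, or a set defined by shape constraints.

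\begin{corollary}\label{nonpar}
Assume $A_1$--$A_5$ and $B_1$, and let $\Delta_n=n^{-s}$ with $1/p<s<1$. There is an integer $k=k(p,s)$ with the following property. Suppose that the functions $b_\theta-b_0$ and $c_\theta-c_0$ vanish outside a fixed compact interval and are bounded in $C^k$, uniformly in $\theta$ and $n$. Then, under $H_0$, the conclusion of Theorem \ref{main} holds for all large $n$.
\end{corollary}

To obtain limit laws we write $\cM_n\to\cC$ if each point of $\cC$ is a limit of points $h_n\in\cM_n$, and each cluster point of a sequence $h_n\in\cM_n$ belongs to $\cC$. Such a limit is closed.

We call a fixed model \emph{regular} if the following conditions hold:
\begin{itemize}
\item the parameters are separate, $\Theta\subset\re^m$ is compact and $\theta_0$ is an interior point;
\item $b(\cdot,x)$ and $\sigma(\cdot,x)$ are continuous, and $\theta\mapsto(b_\theta,c_\theta)\in\mathbb B^2$ is differentiable at $\theta_0$;
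\item $(b_\theta,c_\theta)\ne(b_0,c_0)$ for $\theta\ne\theta_0$;
\item the Fisher information
\[
I(\theta_0):=\mathrm{diag}\Big(\int\frac{(\partial_\alpha b_0)^{\otimes2}}{c_0}\,\de\pi_0,\ \int\frac{(\partial_\beta c_0)^{\otimes2}}{2c_0^2}\,\de\pi_0\Big)
\]
is nonsingular.
\end{itemize}

\begin{theorem}\label{limit}
Assume $A_1$--$A_5$. If $\sup_n\Lambda_n<\infty$, $\cM_n\to\cC$ and $\cM_n^0\to\cC^0\ne\emptyset$, then
\[
T_{p,n}(\hat\theta_{p,n},\tilde\theta_{p,n})\tod\|\Pi_\cC Z-\Pi_{\cC^0}Z\|^2 .
\]
In a regular model $\Lambda_n$ is bounded and $\cM_n$ converges to a linear space of dimension $m$. Hence in this case $T_{p,n}(\hat\theta_{p,n},\theta_0)\tod\chi^2_m$.
\end{theorem}

The last assertion is the main theorem of \cite{DGI}. For analytic models none of the four regularity conditions is needed.

\begin{theorem}\label{analytic}
Assume $A_1$--$A_5$. Let the model be analytic, with $\Theta\subset\re^m$, and let $\theta_0$ be any point of $\Theta$. Then $\sup_n\Lambda_n<\infty$, and the following statements hold.
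\begin{itemize}
\item[(i)] If the parameters are separate, the sets $\{t(b_\theta-b_0)/\sigma_0:\theta\in\Theta\}$ and $\{t(c_\theta-c_0)/c_0:\theta\in\Theta\}$ converge, as $t\to\infty$, to cones $\cC_b,\cC_c\subset L^2(\pi_0)$. For every scheme \eqref{design},
\[
T_{p,n}(\hat\theta_{p,n},\theta_0)\tod\|\Pi_{\cC_b\times\{0\}}Z\|^2+\|\Pi_{\{0\}\times\cC_c}Z\|^2,
\]
and the two terms are independent.
\item[(ii)] In general, there are rational numbers $0=\tau_0<\tau_1<\dots<\tau_k=1$ and cones $\cC_1,\dots,\cC_k\subset\mathbb H$ such that
\[
\frac{\log(n\Delta_n)}{\log n}\to\tau\in(\tau_{j-1},\tau_j)\quad\text{implies}\quad
T_{p,n}(\hat\theta_{p,n},\theta_0)\tod\|\Pi_{\cC_j}Z\|^2 .
\]
\item[(iii)] There is a constant $C_0$, depending on the model and on $\theta_0$, such that each limit $T_\infty$ in (i) and (ii) satisfies
\[
P(T_\infty>x)\le C_0\,P(\chi^2_m>x)\qquad\text{for all }x\ge0 .
\]
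\end{itemize}
\end{theorem}

Thus, in the limit, $\chi^2_m$ tail probabilities understate the true ones by at most a constant factor. Example \ref{kostlan} shows that this factor cannot be bounded in terms of $m$, and Example \ref{phase} that the transitions in (ii) do occur.

Near a singular point the limit law is a discontinuous function of $\theta_0$, so it is better to calibrate the test with $\cM_n$ itself. For a level $\alpha\in(0,1)$, let $Q_n(\theta_0)$ be the $1-\alpha$ quantile of $\|\Pi_{\cM_n}Z\|^2$, where $\cM_n$ and $Z$ are built from $\theta_0$. It involves only the coefficients and the density \eqref{dens}.

\begin{theorem}\label{uniform}
Let the model be analytic, and assume that $A_1$--$A_5$ and $B_1$ hold for every $\theta_0\in\Theta$ with the same bounds. Then for every scheme \eqref{design} and every $s>0$,
\begin{align*}
\limsup_{n\to\infty}\sup_{\theta_0\in\Theta}P_{\theta_0}\big(T_{p,n}(\hat\theta_{p,n},\theta_0)>Q_n(\theta_0)+s\big)&\le\alpha,\\
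\liminf_{n\to\infty}\inf_{\theta_0\in\Theta}P_{\theta_0}\big(T_{p,n}(\hat\theta_{p,n},\theta_0)>Q_n(\theta_0)-s\big)&\ge\alpha .
\end{align*}
\end{theorem}

Inverting these tests gives confidence regions with asymptotic coverage at least $1-\alpha$, uniformly over $\Theta$. This includes weakly identified points and the critical schemes left out of Theorem \ref{analytic}(ii).

\begin{remark}
Since $d_n>0$ is allowed, Theorems \ref{main} and \ref{limit} also describe local power, without a contiguity assumption. In a regular model let $\varphi(n):=\mathrm{diag}((n\Delta_n)^{-1}\mathrm{Id},n^{-1}\mathrm{Id})$, with blocks corresponding to the drift and diffusion parameters. If the hypothesized value is $\theta_0+\varphi(n)^{1/2}u$, the limit is a noncentral $\chi^2_m$ with parameter $u'I(\theta_0)u$.
\end{remark}

\section{Analysis of some singular models}\label{ex}

In Examples \ref{kostlan}--\ref{edge} the true process is $\de X_t=-X_t\de t+\de W_t$, so that $\pi_0=N(0,1/2)$.

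\begin{example}
Consider an analytic model with separate scalar parameters $\alpha$ and $\beta$, and an identifiable interior point $\theta_0$. Each of $\cC_b$ and $\cC_c$ is a line or a half-line, according as the first nonzero Taylor coefficient of $b_\theta-b_0$ or $c_\theta-c_0$ has odd or even order. The limit law is therefore one of the mixtures
\[
\chi_2^2,\qquad \tfrac12\chi^2_1+\tfrac12\chi_2^2,\qquad \tfrac14\chi^2_0+\tfrac12\chi^2_1+\tfrac14\chi^2_2 .
\]
The $\chi^2_2$ test remains valid, though possibly conservative. The role of parity is known for independent data \cite{rot}.
\end{example}

\begin{example}\label{kostlan}
One more parameter destroys this validity. Fix $k\ge2$, and let $f_0,\dots,f_k$ be smooth, compactly supported and orthonormal in $L^2(\pi_0)$. For $\alpha\in[-1,1]^2$ and $\beta\in[1/2,2]$ put
\[
b_\theta(x)=-x+\sum_{j=0}^k\binom kj^{1/2}\alpha_1^j\alpha_2^{k-j}f_j(x),\qquad c_\theta=\beta,\qquad\theta_0=(0,0,1).
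\]
The scalar product of $b_\theta-b_0$ and $b_{\theta'}-b_0$ is $(\alpha\cdot\alpha')^k$. So $\theta_0$ is identifiable and all the numbered assumptions of \cite{DGI} hold, but $I(\theta_0)$ is singular. By Theorem \ref{analytic}(i) and \eqref{cone},
\[
T_{p,n}(\hat\theta_{p,n},\theta_0)\tod\max_{0\le\phi\le2\pi}\big(\zeta_k(\phi)^+\big)^2+\chi_1^2,
\]
where $\zeta_k$ is centered Gaussian with covariance $\cos^k(\phi-\phi')$. As $k\to\infty$, the values of $\zeta_k$ at any finite number of distinct angles in $[0,\pi)$ become independent, so the maximum tends to infinity in probability. The asymptotic size of the $\chi^2_3$ test can thus be arbitrarily close to one.
\end{example}

\begin{example}\label{phase}
Let $\de X_t=(\theta-X_t)\de t+\sqrt{1+\theta^2}\,\de W_t$, with $|\theta|\le1$, $\theta_0=0$ and $p\ge3$. In the plane of constant functions,
\[
\cM_n=\big\{\big(s,(2n\Delta_n^2)^{-1/2}s^2\big):|s|\le\sqrt{n\Delta_n}\big\}.
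\]
By Theorem \ref{limit} the limit law is $\chi_1^2$ if $n\Delta_n^2\to\infty$, and the mixture $\frac12\chi_0^2+\frac12\chi_1^2$ if $n\Delta_n^2\to0$. If $n\Delta_n^2$ has a finite positive limit, we obtain the squared norm of the point of a parabola nearest to a standard Gaussian vector. The critical exponent is $\tau_1=1/2$.
\end{example}

\begin{example}\label{edge}
Let $p=2$, $\Delta_n=n^{-3/4}$ and $y_n=(\frac12\log n)^{1/2}$. Take a smooth $f\not\equiv0$ with $0\le f\le1$ and support in $[0,1]$. Put $b_\theta=b_0$ and $c_\theta=1+\theta f(\cdot-y_n)$ for $|\theta|\le1/2$.

The maximum of $X$ on $[0,t]$ is asymptotic to $\sqrt{\log t}$ in probability. So, with probability tending to one, no observation reaches $y_n$ and $T_{2,n}(\hat\theta_{2,n},0)=0$. On the other hand $\int f(x-y_n)^2\pi_0(\de x)=n^{-1/2+o(1)}$. Hence $\cM_n$ is a symmetric segment whose length diverges, and $\|\Pi_{\cM_n}Z\|^2$ converges in law to $\chi^2_1$. Here $\Lambda_n\le n^{1/4+o(1)}$ and $\delta_n\le Cn^{-1/8}$. Theorem \ref{main} is therefore false if the right side of \eqref{cond} is replaced by $\delta_n^{-3}$.
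\end{example}

\section{Proofs}\label{proofs}

We assume $A_1$--$A_5$ and write $\Delta=\Delta_n$. A function of $x$ is $O(s)$ if it is bounded by $sR(x)$. It is $O_1(s)$ if both the function and its derivative are $O(s)$. We use freely the standard estimate $E[|X_t-x|^k\,|X_0=x]=O(t^{k/2})$ for $t\le1$, and the bound
\begin{equation}\label{tail}
\pi_0(I_y)+\sup_tP(X_t\in I_y)\le C_k(1+|y|)^{-k}\qquad\text{for every }k .
\end{equation}
Note that $1/n\le\Delta\le\delta_n$. After Lemma \ref{emp} we suppose that $\delta_n$ is small, since otherwise Theorem \ref{main} holds trivially with a large $C$.

\begin{lemma}\label{emp}
\begin{itemize}
\item[(a)] We have $\omega_n\to0$ and $E\|\pi_n-\pi_0\|_R\le C\omega_n^{1/2}$. Under $B_1$, $\omega_n\le C(n\Delta)^{-1/2}$.
\item[(b)] Let $U_i$ be $\mathcal F_{i\Delta}$-measurable, with $\|U_i\|_4\le u$ and $|E^{i-1}U_i|\le u'R(X_{i-1})$. Then the measure $\nu(A):=n^{-1/2}\sum_{i=1}^n1_A(X_{i-1})U_i$ satisfies $E\|\nu\|_R\le C(u+\sqrt n\,u')$.
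\end{itemize}
\end{lemma}

\begin{proof}
(a) If $f$ is bounded and Lipschitz, $\pi_n(f)$ and $(n\Delta)^{-1}\int_0^{n\Delta}f(X_t)\de t$ differ by at most $C_f\sqrt\Delta$ in $L^1$. So $\pi_n(f)\to\pi_0(f)$ in probability. As $F_0$ is continuous, $F_n(y)\to F_0(y)$ in probability for each $y$, and uniformly in $y$ by monotonicity. Hence $\omega_n\to0$. Next, $E|(\pi_n-\pi_0)(I_y)|$ is bounded by $\omega_n$ and by the right side of \eqref{tail}, hence by their geometric mean. Integration gives the second claim. Under $B_1$, the function $g=1_{(-\infty,y]}-F_0(y)$ satisfies $|E[g(X_i)g(X_j)]|\le Ce^{-|i-j|\Delta/C}$. Summing gives $\omega_n^2\le C/(n\Delta)$.

(b) Split $U_i$ into $U_i-E^{i-1}U_i$ and $E^{i-1}U_i$. By orthogonality of martingale differences and the Cauchy--Schwarz inequality,
\[
E|\nu(A)|\le C(u+\sqrt n\,u')\sup_tP(X_t\in A)^{1/4}.
\]
Now integrate, using \eqref{tail}.
\end{proof}

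For $i\ge1$ let $z_i:=(W_{i\Delta}-W_{(i-1)\Delta})/\sqrt\Delta$, and put
\[
\xi_i:=\Big(z_i,\frac{z_i^2-1}{\sqrt2}\Big),\qquad
\nu_n(f):=\frac1{\sqrt n}\sum_{i=1}^nf(X_{i-1})\cdot\xi_i .
\]
The vector $\xi_i$ is independent of $\mathcal F_{(i-1)\Delta}$, is centered, and has identity covariance. In the next lemma we sort the innovations according to the position of the process. This device is classical for Markov chains \cite{bill}. A related coupling in the space variable underlies the asymptotic equivalence theorem of Dalalyan and Rei{\ss} \cite{DR}.

\begin{lemma}\label{coupling}
On an extension of the probability space there is a white noise $Z$ such that, for each $R$, $E\|\nu_n-Z\|_R\le C\delta_n^{1/7}$.
\end{lemma}

\begin{proof}
Let $N=\lceil\delta_n^{-1/3}\rceil$ and $k=[n/N]$; then $k\ge2$. Divide $\re$ into consecutive intervals $J_1,\dots,J_N$ of $\pi_0$-measure $1/N$. For $i\le n$ let $j(i)$ be the index of the interval containing $X_{i-1}$. For $i>n$ let $j(i)$ run cyclically through $1,\dots,N$. Put $l(i):=\#\{i'\le i:j(i')=j(i)\}$. The map $i\mapsto(j(i),l(i))$ is a predictable bijection onto $\{1,\dots,N\}\times\{1,2,\dots\}$, and we set $z_{j(i),l(i)}:=z_i$.

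For a finitely supported real array $(t_{j,l})$, the partial products of
\[
\exp\big(\mathrm i\,t_{j(i),l(i)}z_i+t_{j(i),l(i)}^2/2\big)
\]
form a martingale with mean one, which is constant after a deterministic time. Hence the $z_{j,l}$ are independent standard normal variables.

Let $S_j$ be the sum of the $\xi_i$ with $j(i)=j$ and $l(i)\le k$. The difference
\[
\sqrt n\,\nu_n(J_j)-S_j=\sum_i1_{\{j(i)=j\}}\big(1_{\{i\le n\}}-1_{\{l(i)\le k\}}\big)\xi_i
\]
is a finite martingale transform. Its second moment is $2E|n\pi_n(J_j)-k|\le4n\omega_n+2$.

The $S_j$ are independent. By the independence of the mean and the variance of a normal sample,
\[
S_j=\big(\sqrt k\,\zeta_j,\ (\zeta_j^2+\Gamma_j-k)/\sqrt2\big),
\]
where $\zeta_j\sim N(0,1)$ and $\Gamma_j\sim\chi^2_{k-1}$ are independent. We use a theorem of Rio \cite{rio}: the quadratic Wasserstein distance between a sum of centered i.i.d.\ real variables with finite fourth moment and the centered normal law of the same variance is bounded, uniformly in the number of terms. Thus the standard normal quantile transform $\zeta_j'$ of $\Gamma_j$ satisfies
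\[
\|(\Gamma_j-k+1)/\sqrt2-\sqrt{k-1}\,\zeta_j'\|_2\le C .
\]
Set $Z(J_j):=N^{-1/2}(\zeta_j,\zeta_j')$, and extend $Z$ to a white noise by inserting independent Brownian bridges. Then
\[
\|\nu_n(J_j)-Z(J_j)\|_2\le C(\omega_n+1/n)^{1/2}\le C\delta_n^{1/2}.
\]

Each of the sets $I=I_y$ and $I=\re$ consists of at most $N$ intervals $J_j$ and a subinterval $A$ of one more. We have $E|\nu_n(A)|^2=2E\pi_n(A)\le2/N+4\omega_n$ and $E|Z(A)|^2\le2/N$. Therefore
\[
\|\nu_n(I)-Z(I)\|_2\le C(N\delta_n^{1/2}+N^{-1/2})\le C\delta_n^{1/6}.
\]
By \eqref{tail}, for $I=I_y$ the left side also decays faster than any power of $|y|$, uniformly in $n$. Take the geometric mean of the two bounds with weights $6/7$ and $1/7$, and integrate.
\end{proof}

The observable counterpart of $\xi_i$ is
\[
\tilde\xi_i:=\Big(\frac{Y_i-a_0}{\sigma_0},\ \frac{(Y_i-a_0)^2-v_0}{\sqrt2\,c_0}\Big),
\]
where the functions are evaluated at $X_{i-1}$. Let $\tilde\nu_n$ be defined as $\nu_n$, with $\tilde\xi_i$ in place of $\xi_i$.

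\begin{lemma}\label{mom}
We have $\|\tilde\xi_i-\xi_i\|_k\le C_k\sqrt\Delta$ for every $k$, and $|E^{i-1}\tilde\xi_i|\le\Delta^{p/2}R(X_{i-1})$. Consequently $E\|\tilde\nu_n-Z\|_R\le C\delta_n^{1/7}$ and $E\|\tilde\nu_n\|_R\le C$.
\end{lemma}

\begin{proof}
Burkholder's inequality, $A_1$ and $A_4$ give $\|Y_i-\sigma_0(X_{i-1})z_i\|_k\le C_k\sqrt\Delta$. Since $a_0=O(\sqrt\Delta)$ and $v_0-c_0=O(\Delta)$, the first claim follows.

Let $f\in C^p$ have derivatives of polynomial growth. Iterating It\^o's formula,
\[
P_tf=\sum_{j<k_0}\frac{t^j}{j!}L_0^jf+\int_0^t\frac{(t-s)^{k_0-1}}{(k_0-1)!}P_sL_0^{k_0}f\,\de s .
\]
Moreover $P_sL_0^{k_0}f-L_0^{k_0}f=O(s^{p/2-k_0})$ for $s\le1$. This is trivial for even $p$, and holds for odd $p$ because $L_0^{k_0}f$ then has a derivative of polynomial growth. Hence, with $x=X_{i-1}$,
\begin{align*}
E^{i-1}Y_i&=\Delta^{-1/2}\int_0^\Delta P_tb_0\,\de t=a_0+O(\Delta^{k_0+1/2}),\\
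E^{i-1}Y_i^2&=\Delta^{-1}\int_0^\Delta P_t[c_0+2(\cdot-x)b_0]\,\de t=v_0+a_0^2+O(\Delta^{p/2}).
\end{align*}
The last equality uses the definition of $\gamma_{j+1}$. As $k_0+1/2\ge p/2$, the second claim follows.

Lemma \ref{emp}(b) with $U_i=\tilde\xi_i-\xi_i$ now gives $E\|\tilde\nu_n-\nu_n\|_R\le C\delta_n^{1/2}$. Lemma \ref{coupling} and $E\|Z\|_R\le C$ complete the proof.
\end{proof}

Expanding the square in $\ell_{p,i}$ gives the identity
\begin{equation}\label{ident}
\ell_{p,i}(\theta)-\ell_{p,i}(\theta_0)=-n^{-1/2}g_\theta(X_{i-1})\cdot\tilde\xi_i+n^{-1}K_\theta(X_{i-1}),
\end{equation}
where
\begin{align*}
g_\theta&:=\sqrt n\,\big(\sigma_0w_\theta(a_\theta-a_0),\ -c_0(w_\theta-w_0)/\sqrt2\big),\\
K_\theta&:=\tfrac n2\big[w_\theta(a_\theta-a_0)^2+v_0(w_\theta-w_0)+e_\theta-e_0\big].
\end{align*}
We abbreviate $h=(h_1,h_2)=h_n(\theta)$, $V=V_n(\theta)$ and $\rho=c_0/c_\theta$, and we set
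\[
\bar K_\theta:=\tfrac12\rho h_1^2+\tfrac n2(\rho-1-\log\rho).
\]
Clearly $h=O_1(V)$. The next lemma takes the place of the usual Taylor expansion in $\theta$.

\begin{lemma}\label{alg}
Uniformly in $\theta\in\Theta$,
\begin{gather}
g_\theta=h+O_1\big(\sqrt\Delta(1+V)^2\big)+O(\Delta^{p/2}V),\label{g}\\
K_\theta=\bar K_\theta+O\big(\delta_n^{1/2}(1+V)^2\big),\label{K}\\
\bar K_\theta=O_1(V^2),\qquad\bar K_\theta\ge|h|^2/R,\qquad\bar K_\theta=\tfrac12|h|^2+O(V^3/\sqrt n).\label{Kbar}
\end{gather}
\end{lemma}

\begin{proof}
Let $J=J_\theta(x)$ be the vector of the derivatives of $b_\theta$ and $c_\theta$ at $x$, of orders $0,\dots,p$. Call an \emph{expression} any polynomial in $\Delta$, $1/c$ and the entries of $J$. By $A_3$, $A_5$ and the mean value theorem on the segment $[J_0,J_\theta]$, an expression $A$ satisfies
\[
A_\theta=O(1),\qquad A_\theta-A_0=O(V/\sqrt{n\Delta}).
\]
If $b$ and its derivatives do not occur in $A$, the second bound improves to $O(V/\sqrt n)$. If only derivatives of order at most $p-1$ occur, $O$ may be replaced by $O_1$, because $\partial_xA$ is again an expression.

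For $j\ge1$ the operator $L^j$ has order $2j$ and leading coefficient $(c/2)^j$. Its coefficients involve derivatives of order at most $2j-2$. It follows that $\gamma_{j+1}$ equals $(c/2)^jc^{(2j)}/(j+1)!$ plus a polynomial in derivatives of order at most $2j-1$. The coefficient of $\Delta^j$ in $w$ is $-\gamma_{j+1}/c^2$ plus a polynomial in $1/c,\gamma_2,\dots,\gamma_j$. Hence
\[
a=\sqrt\Delta\,(b+\Delta A^{(1)}),\qquad w=1/c+\Delta A^{(2)}+\Delta^{p/2}A^{(3)}.
\]
Here $A^{(1)}$ and $A^{(2)}$ are expressions involving derivatives of order at most $p-1$. The expression $A^{(3)}$ is zero for odd $p$ and a multiple of $c^{k_0-2}c^{(p)}$ for even $p$. We deduce that
\begin{align*}
\sqrt n\,(a_\theta-a_0)&=\sigma_0h_1+O_1(\Delta V),\\
w_\theta&=1/c_0+O_1(\Delta+V/\sqrt n)+O(\Delta^{p/2}),\\
\sqrt n\,(w_\theta-w_0)&=-\sqrt2\,h_2/c_0+O_1(V^2/\sqrt n+\sqrt\Delta\,V)+O(\Delta^{p/2}V).
\end{align*}
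This proves \eqref{g}. Since $w_\theta=1/c_\theta+O(\Delta)$, it also gives
\begin{equation}\label{K1}
nw_\theta(a_\theta-a_0)^2=\rho h_1^2+O(\Delta V^2).
\end{equation}

For the other terms of $K_\theta$, fix $x$ and write
\[
v(J_0)w(J)+e(J)=\sum_{j=0}^{2k_0}\Delta^j\Psi_j(J),\qquad D_j:=\Psi_j(J_\theta)-\Psi_j(J_0).
\]
For $j\le k_0$, $\Psi_j$ is the coefficient of $\Delta^j$ in the formal series $v(J_0)/v(J)+\log v(J)$. The gradient of this series with respect to $J$ vanishes at $J_0$. So Taylor's formula gives $D_j=O(V^2/(n\Delta))$ for $2\le j\le k_0$. For $j>k_0$ we have $D_j=O(V/\sqrt{n\Delta})$. The first two terms are explicit:
\[
D_0=\rho-1-\log\rho,\qquad
D_1=\frac{c_\theta-c_0}{c_\theta}\Big(\frac{\gamma_2(J_\theta)}{c_\theta}-\frac{\gamma_2(J_0)}{c_0}\Big)=O\Big(\frac{V^2}{n\sqrt\Delta}\Big).
\]
Thus $n\sum_{j\ge1}\Delta^jD_j=O\big(\sqrt\Delta\,V^2+(n\Delta^{2k_0+1})^{1/2}V\big)$. Together with \eqref{K1} and $2k_0+1\ge p$, this proves \eqref{K}.

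Finally, Taylor's formula for the logarithm gives
\[
\bar K_\theta=\tfrac12\rho h_1^2+\rho^2h_2^2\int_0^1\frac{(1-s)\,\de s}{(1-s+s\rho)^2}.
\]
Since $\rho=O_1(1)$, $\rho\ge1/R$ and $\rho-1=O(V/\sqrt n)$, \eqref{Kbar} follows.
\end{proof}

We can now expand the contrast and the statistic over the whole model.

\begin{proposition}\label{expan}
There is a random variable $\Xi_n\ge0$ with $E\Xi_n\le C\delta_n^{1/7}$ such that, for all $\theta,\theta'\in\Theta$,
\begin{align}
\big|l_{p,n}(\theta)-l_{p,n}(\theta_0)+Z(h_n(\theta))-\pi_0(\bar K_\theta)\big|&\le\Xi_n(1+V_n(\theta))^2,\label{e1}\\
\big|T_{p,n}(\theta,\theta')^{1/2}-\|h_n(\theta)-h_n(\theta')\|\big|&\le\Xi_n(1+V_n(\theta)+V_n(\theta'))^2.\label{e2}
\end{align}
\end{proposition}

\begin{proof}
By \eqref{ident}, $l_{p,n}(\theta)-l_{p,n}(\theta_0)=-\tilde\nu_n(g_\theta)+\pi_n(K_\theta)$. Insert Lemma \ref{alg}. Apply \eqref{dual} to the $O_1$ terms and bound the $O$ terms in absolute value. The left side of \eqref{e1} is then at most $(1+V)^2$ times
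\[
\|\tilde\nu_n-Z\|_R+\sqrt\Delta\,\|\tilde\nu_n\|_R+\|\pi_n-\pi_0\|_R+\frac{\delta_n^{1/2}}n\sum_{i=1}^nR(X_{i-1})(1+|\tilde\xi_i|).
\]
By Lemmas \ref{emp} and \ref{mom}, this variable has mean at most $C\delta_n^{1/7}$.

For \eqref{e2}, the same identity and Lemma \ref{alg} give
\[
\big|\ell_{p,i}(\theta)-\ell_{p,i}(\theta_0)+n^{-1/2}h(X_{i-1})\cdot\xi_i\big|\le n^{-1/2}(1+V)^2r_i,
\]
where $r_i:=R(X_{i-1})\big(|\tilde\xi_i-\xi_i|+\sqrt\Delta(1+|\tilde\xi_i|)\big)$ satisfies $Er_i^2\le C\Delta$. Put $f=h_n(\theta)-h_n(\theta')$ and $S=n^{-1}\sum_i(f(X_{i-1})\cdot\xi_i)^2$. By the triangle inequality in $\re^n$,
\[
|T_{p,n}(\theta,\theta')^{1/2}-S^{1/2}|\le2(1+V_n(\theta)+V_n(\theta'))^2\Big(\frac1n\sum_ir_i^2\Big)^{1/2}.
\]
Moreover,
\[
S-\|f\|^2=(\pi_n-\pi_0)(|f|^2)+\sum_{j,k=1}^2\frac1n\sum_{i=1}^n(f_jf_k)(X_{i-1})\big(\xi_{i,j}\xi_{i,k}-1_{\{j=k\}}\big).
\]
By \eqref{dual} and Lemma \ref{emp}, this is bounded by $(V_n(\theta)+V_n(\theta'))^2$ times a variable that does not depend on $\theta,\theta'$ and has mean at most $C\delta_n^{1/2}$. The inequality $|S^{1/2}-\|f\||\le|S-\|f\|^2|^{1/2}$ finishes the proof.
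\end{proof}

Projection on a nonconvex set is discontinuous, so closeness of two contrasts does not by itself imply closeness of their minimizers. The next lemma shows that it does so with high probability, whatever the shape of the set. It is a quantitative form of the uniqueness of the maximizer of a Gaussian process \cite[Lemma 2.6]{KP}.

\begin{lemma}\label{stab}
Let $\mathcal S$ be a nonempty closed subset of $L\cL_R\cap\{\|h\|\le r\}$, and let $\mathcal S_\varepsilon:=\{h\in\mathcal S:\mathbb G(h)\le\min_{\mathcal S}\mathbb G+\varepsilon\}$. For every $\varepsilon>0$ and every integer $N\ge1$,
\[
E\,\mathrm{diam}(\mathcal S_\varepsilon)\le6N\sqrt{r\varepsilon}+CLN^{-1/2}.
\]
In particular, $\mathbb G$ almost surely has exactly one minimizer on a given tame set.
\end{lemma}

\begin{proof}
Divide $[-\sqrt N,\sqrt N]$ into $N$ intervals of equal length. Consider the $2N$-dimensional space of functions in $\mathbb H$ that are constant on each of them and vanish elsewhere. Since $\pi_0$ has all moments, every element of $\cL_R$ is within $CN^{-1/2}$ of this space. It is therefore enough to show that, for each vector $f$ of an orthonormal basis, the width of $\mathcal S_\varepsilon$ in the direction $f$ has mean at most $3\sqrt{r\varepsilon}$.

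Put $\zeta=Z(f)$ and
\[
\psi(s):=\max_{h\in\mathcal S}\big\{Z(h)-\zeta\langle h,f\rangle+s\langle h,f\rangle-\tfrac12\|h\|^2\big\}.
\]
The function $\psi$ is convex, $r$-Lipschitz and independent of $\zeta$, and $\psi(\zeta)=-\min_{\mathcal S}\mathbb G$. For $h\in\mathcal S_\varepsilon$ and $s>0$ we have $\psi(\zeta\pm s)\ge\psi(\zeta)-\varepsilon\pm s\langle h,f\rangle$. Hence
\[
s\sup_{h,\tilde h\in\mathcal S_\varepsilon}\langle h-\tilde h,f\rangle\le\psi(\zeta+s)+\psi(\zeta-s)-2\psi(\zeta)+2\varepsilon .
\]
As a function of $\zeta$, the second difference on the right is nonnegative and has Lebesgue integral $s^2(\psi'(\infty)-\psi'(-\infty))\le2rs^2$. The density of $\zeta$ is at most $1/2$. So the mean width is at most $rs+2\varepsilon/s$, and we choose $s=\sqrt{\varepsilon/r}$.

On a tame set, $\mathbb G(h)\ge\frac12\|h\|^2-\|Z\|_R(1+\|h\|)$. Its intersections with closed balls are compact, and $\mathbb G$ is continuous on them. Thus minimizers exist. Apply the inequality to the balls of integer radius, letting $\varepsilon\to0$ and then $N\to\infty$, to get uniqueness.
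\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $M:=\delta_n^{-1/500}$, which we may suppose large. Then $\delta_n^{1/7}\le M^{-71}$ and $n^{-1/2}\le M^{-250}$. Choose $R$ such that $h_n(\theta)\in V_n(\theta)\cL_R$ for all $\theta$. By Markov's inequality, outside an event of probability $C/M$,
\[
\Xi_n\le M^{-70},\qquad\|Z\|_R\le M .
\]
We work where these bounds hold. By \eqref{cond},
\begin{equation}\label{VM}
1+V\le M(1+\|h\|)\qquad\text{for all }\theta\in\Theta .
\end{equation}
Let $\Theta_*$ be either $\Theta$ or $\Theta_0$. Let $\theta_*$ be the corresponding estimator, and $h_*$ the projection of $Z$ on the closure of $h_n(\Theta_*)$.

\emph{Localization.} By \eqref{cond} there is a point of $\Theta_*$ with $\|h\|\le M$, and hence $1+V\le2M^2$. At this point both $l_{p,n}(\theta)-l_{p,n}(\theta_0)$ and $\mathbb G(h)$ are at most $CM^4$, by \eqref{e1} and \eqref{Kbar}.

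Now let $\|h\|\ge1$, so that $1+V\le2M\|h\|$. By the Cauchy--Schwarz inequality and \eqref{Kbar},
\[
\|h\|^4\le\pi_0(|h|^2/R)\,\pi_0(R|h|^2)\le C\pi_0(\bar K_\theta)V^2 .
\]
Thus $\pi_0(\bar K_\theta)\ge\|h\|^2/(CM^2)$. The right side of \eqref{e1} is at most $4M^{-68}\|h\|^2$ and can be absorbed in this term. So both $l_{p,n}(\theta)-l_{p,n}(\theta_0)$ and $\mathbb G(h)$ are at least
\[
\|h\|^2/(CM^2)-2M^2\|h\| .
\]
For $\mathbb G$ this bound extends to the closure of $h_n(\Theta_*)$ outside the closed unit ball. It follows that $\|h_n(\theta_*)\|<r$ and $\|h_*\|<r$ for some deterministic $r=CM^4$.

\emph{Comparison of the minimizers.} Let $\mathcal S$ be the closure of $\{h_n(\theta):\theta\in\Theta_*,\ \|h_n(\theta)\|<r\}$. This deterministic set contains $h_n(\theta_*)$ and $h_*$. If $\|h\|<r$, then $1+V\le CM^5$ by \eqref{VM}. Hence $\mathcal S\subset CM^5\cL_R$, and \eqref{e1} and \eqref{Kbar} give
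\[
|l_{p,n}(\theta)-l_{p,n}(\theta_0)-\mathbb G(h)|\le CM^{-60}+CM^{15}n^{-1/2}\le CM^{-60}.
\]
Therefore both $h_n(\theta_*)$ and $h_*$ belong to $\mathcal S_\varepsilon$, with $\varepsilon=CM^{-60}$. Lemma \ref{stab} with $N=\lceil M^{22}\rceil$ yields
\[
E\,\mathrm{diam}(\mathcal S_\varepsilon)\le CM^{22}M^{-28}+CM^5M^{-11}\le CM^{-6}.
\]
So $\|h_n(\theta_*)-h_*\|\le M^{-5}$ outside a further event of probability $C/M$.

\emph{Conclusion.} We apply this to both choices of $\Theta_*$ and use \eqref{e2}:
\[
\big|T_{p,n}(\hat\theta_{p,n},\tilde\theta_{p,n})^{1/2}-\|\Pi_{\cM_n}Z-\Pi_{\cM_n^0}Z\|\big|\le CM^{-60}+2M^{-5}.
\]
Both terms on the left are at most $CM^4$. Their squares thus differ by at most $C/M=C\delta_n^\eta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{nonpar}]
Let $k>p$ and $\gamma=(2p+1)/(2k+1)$. For functions $f$ supported in the given interval and bounded in $C^k$, the Gagliardo--Nirenberg inequality gives $|f|_p\le C\|f\|_{L^2(\de x)}^{1-\gamma}$. The density of $\pi_0$ is bounded below on this interval. Hence $V_n(\theta)\le Cn^{\gamma/2}\|h_n(\theta)\|^{1-\gamma}$, and $\Lambda_n\le Cn^{\gamma/2}$. By Lemma \ref{emp}, $\delta_n\le Cn^{-\kappa}$ with $\kappa=\min\{(1-s)/2,\,s,\,ps-1\}>0$. It suffices to take $k$ so large that $\gamma/2<\kappa\eta$.
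\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
The sequence $d_n$ is bounded because $\cC^0\neq\emptyset$, so Theorem \ref{main} applies for large $n$. It is enough to show that $\Pi_{\cM_n}Z\to\Pi_\cC Z$ almost surely for a fixed white noise. The same argument applies to $\cM_n^0$.

The sets $\cM_n$ and $\cC$ are tame with a common $R$. Choose $f_n\in\cM_n$ converging to $\Pi_\cC Z$. Then
\[
\mathbb G(\Pi_{\cM_n}Z)\le\mathbb G(f_n)\to\min_\cC\mathbb G .
\]
So the sequence $\Pi_{\cM_n}Z$ is bounded, and lies in a compact set on which $\mathbb G$ is continuous. Each of its cluster points belongs to $\cC$ and minimizes $\mathbb G$ there. By uniqueness it equals $\Pi_\cC Z$.

Now let the model be regular, and write $\theta=\theta_0+\varphi(n)^{1/2}u$. Differentiability at $\theta_0$ and $A_5$ give $|b_\theta-b_0|_p\le C|\alpha-\alpha_0|$. We also have
\[
\|(b_\theta-b_0)/\sigma_0\|_{L^2(\pi_0)}\ge|\alpha-\alpha_0|/C .
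\]
Near $\alpha_0$ this follows from the nonsingularity of $I(\theta_0)$, and elsewhere from continuity, identifiability and compactness. The corresponding bounds hold for $c_\theta$. Thus $V_n(\theta)\le C|u|\le C\|h_n(\theta)\|$, and $\Lambda_n$ is bounded. Moreover, locally uniformly in $u=(u_\alpha,u_\beta)$,
\[
h_n(\theta)\to\big(u_\alpha\cdot\partial_\alpha b_0/\sigma_0,\ u_\beta\cdot\partial_\beta c_0/(\sqrt2\,c_0)\big),
\]
and the limit has squared norm $u'I(\theta_0)u$. As $\theta_0$ is an interior point, $\cM_n$ converges to the $m$-dimensional space $\cC$ formed by these limits. Then $\Pi_\cC Z$ is a standard Gaussian vector of $\cC$.
\end{proof}

For analytic models we use Hironaka's resolution of singularities in the following form \cite[Corollary 4.9]{BM}. Let $f\not\equiv0$ be real-analytic on a connected open set $U\subset\re^m$. Then there are an $m$-dimensional real-analytic manifold $\tilde U$ and a proper analytic surjection $\Phi:\tilde U\to U$ with this property: in suitable coordinates centered at any point of $\tilde U$, $f\circ\Phi$ is a monomial times a nonvanishing analytic function. If $f$ is a product of analytic functions, each factor has this form, by unique factorization. The division argument below follows Watanabe \cite[Chapter 6]{wat}.

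\begin{lemma}\label{normal}
Let $\Theta\subset U$ be as in the definition of an analytic model, and let $f_1,f_2:U\to\mathbb B$ be analytic. Then $\Theta$ is the union of the images of finitely many maps $\psi:[0,1]^d\to\Theta$, with $0\le d\le m$, for each of which
\[
f_1(\psi(u))=u^\kappa F(u),\qquad f_2(\psi(u))=u^\lambda G(u).
\]
Here $\kappa$ and $\lambda$ are multi-indices, and each of $F,G:[0,1]^d\to\mathbb B$ is Lipschitz and either nowhere zero or identically zero.
\end{lemma}

\begin{proof}
The embedding $\mathbb B\subset L^2(\pi_0)$ is continuous and injective. So $N_i:=\|f_i\|_{L^2(\pi_0)}^2$ is analytic, and vanishes exactly where $f_i$ does. Apply the resolution theorem to the product of those among $N_1,N_2,\varrho_1,\dots,\varrho_l$ that are not identically zero.

Suppose $N_1\not\equiv0$. Since $N_1\ge0$, in local coordinates $N_1\circ\Phi$ is $u^{2\kappa}$ times a positive function. Expand $f_1\circ\Phi=\sum_\nu f_{1,\nu}u^\nu$ in $\mathbb B$. Its $L^2(\pi_0)$-norm is at most $C|u^\kappa|$. So its derivatives in $u_j$ of order less than $\kappa_j$ vanish on $\{u_j=0\}$, and $f_{1,\nu}=0$ unless $\nu_j\ge\kappa_j$ for all $j$. Thus $f_1\circ\Phi=u^\kappa F$ with $F$ analytic into $\mathbb B$. The squared norm of $F$ in $L^2(\pi_0)$ is the positive function above, so $F$ does not vanish. The same holds for $f_2$.

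Cover the compact set $\Phi^{-1}(\Theta)$ by finitely many small closed cubes, each centered at the origin of such a chart. In a cube, the signs of the $\varrho_j\circ\Phi$ depend only on the signs of the coordinates, taken in $\{-1,0,1\}$. Since $\Phi^{-1}(\Theta)$ is closed, its trace on the cube is a union of closures of sign cells. After reflection and rescaling, each such closure is a cube $[0,1]^d$. On it a monomial is either identically zero or a nonzero constant times a monomial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{analytic}]
\emph{The ratio of norms.} Apply Lemma \ref{normal} to $\Theta\times\Theta$, with $f_1=b_\theta-b_{\theta'}$ and $f_2=c_\theta-c_{\theta'}$. If $F$ is nowhere zero, the relatively open sets $\{u:\int_{-L}^LF(u)^2\de x>0\}$ increase to the whole cube as $L\to\infty$. By compactness, for some $L$ this integral is bounded away from zero on the cube. The same holds for $G$. Multiplying by the monomials, we find $L$ and $C$ such that, for all $\theta,\theta'\in\Theta$,
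\begin{equation}\label{bern}
|b_\theta-b_{\theta'}|_p^2\le C\int_{-L}^L(b_\theta-b_{\theta'})^2\de x,\qquad
|c_\theta-c_{\theta'}|_p^2\le C\int_{-L}^L(c_\theta-c_{\theta'})^2\de x .
\end{equation}
The density of $\pi_0$ and $1/c_0$ are bounded below on $[-L,L]$. Hence $V_n(\theta)\le C\|h_n(\theta)\|$, and $\Lambda_n$ is bounded.

By Theorem \ref{limit} it remains to find the limit of $\cM_n$. Apply Lemma \ref{normal} to $f_1=b_\theta-b_0$ and $f_2=c_\theta-c_0$. Divide $F$ by $\sigma_0$ and $G$ by $\sqrt2c_0$, and regard them as maps into $L^2(\pi_0)$. Then $\cM_n$ is a finite union of pieces
\begin{equation}\label{piece}
\big\{\big(\sqrt{n\Delta}\,u^\kappa F(u),\ \sqrt n\,u^\lambda G(u)\big):u\in[0,1]^d\big\}.
\end{equation}
Limits of sets commute with finite unions, so we treat each piece separately, allowing an empty limit.

\emph{Proof of (i).} If $F$ is nowhere zero, then as $t\to\infty$
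\begin{equation}\label{one}
\{tu^\kappa F(u):u\in[0,1]^d\}\to\{sF(u):s\ge0,\ u^\kappa=0\}.
\end{equation}
Indeed, along a convergent sequence of points on the left, $tu^\kappa$ is bounded, so every cluster point of $u$ satisfies $u^\kappa=0$. Conversely, let $u^\kappa=0$ and $s\ge0$. On the segment from $u$ to $(1,\dots,1)$ the monomial increases strictly from $0$ to $1$, and the point where it equals $s/t$ tends to $u$.

The same holds for $G$, so the cones $\cC_b$ and $\cC_c$ exist. For separate parameters $\cM_n$ is the product of its two coordinate projections, and hence $\cM_n\to\cC_b\times\cC_c$. The minimization of $\mathbb G$ splits into two problems, which involve the two independent coordinates of $Z$.

\emph{Proof of (ii).} Let $\tau_1,\dots,\tau_{k-1}$ be the ratios $\kappa_j/\lambda_j$ that lie in $(0,1)$, over all pieces. Suppose $n\Delta=n^{\tau+o(1)}$, where $\tau\in(0,1)$ is none of these. Pieces with $F\equiv0$ or $G\equiv0$ are trivial or covered by \eqref{one}. So assume that neither map vanishes.

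Every cluster point of \eqref{piece} has the form $(sF(u^*),s'G(u^*))$. Here $u^*$ is a common zero of the two monomials, and $(s,s')$ is a limit of $(\sqrt{n\Delta}\,u^\kappa,\sqrt n\,u^\lambda)$ along a subsequence with $u\to u^*$. Fix such a $u^*$ and let
\[
I:=\{j:u_j^*=0,\ (\kappa_j,\lambda_j)\ne(0,0)\}.
\]
For $j\in I$ we have $\kappa_j\ne\tau\lambda_j$. There are three cases.
\begin{itemize}
\item[(a)] $\kappa_j>\tau\lambda_j$ for all $j\in I$. For some $\tau'>\tau$ we have $u^\kappa\le C(u^\lambda)^{\tau'}$ near $u^*$. So boundedness of $\sqrt n\,u^\lambda$ forces $\sqrt{n\Delta}\,u^\kappa\to0$, that is $s=0$. By the proof of \eqref{one}, every $s'\ge0$ is attained along the full sequence.
\item[(b)] $\kappa_j<\tau\lambda_j$ for all $j\in I$. Now $u^\lambda\le C(u^\kappa)^{1/\tau'}$ near $u^*$, for some $\tau'\in(0,\tau)$. In the same way $s'=0$, and every $s\ge0$ is attained.
\item[(c)] There are $i,j\in I$ with $\kappa_i>\tau\lambda_i$ and $\kappa_j<\tau\lambda_j$. The vectors $(\kappa_i,\lambda_i)$ and $(\kappa_j,\lambda_j)$ are linearly independent, and
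\[
(\tau,1)=y_i(\kappa_i,\lambda_i)+y_j(\kappa_j,\lambda_j)\quad\text{with }y_i,y_j>0 .
\]
Put $u_l=u_l^*$ for $l\notin I$ and $u_l=1/\log n$ for $l\in I\setminus\{i,j\}$. Given $s,s'>0$, the equations $\sqrt{n\Delta}\,u^\kappa=s$ and $\sqrt n\,u^\lambda=s'$ form a linear system in $\log u_i$ and $\log u_j$. Its solution is $u_i=n^{-y_i/2+o(1)}$, $u_j=n^{-y_j/2+o(1)}$, so $u\to u^*$. Hence all $s,s'>0$ are attained along the full sequence. By a diagonal argument, so are all $s,s'\ge0$.
\end{itemize}
Each piece therefore converges to a cone, possibly empty. This cone depends on $\tau$ only through the signs of the numbers $\kappa_j-\tau\lambda_j$, which are constant between consecutive critical values.

\emph{Proof of (iii).} For separate parameters the cone in (i) coincides with every $\cC_j$, so it suffices to consider the latter. The unit vectors coming from \eqref{one}, (a) or (b) have the form $(F/\|F\|,0)$ or $(0,G/\|G\|)$, with $u$ in a face of codimension one. Those coming from (c) have the form
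\[
\big(\cos\phi\,F/\|F\|,\ \sin\phi\,G/\|G\|\big),
\]
with $u$ in a face of codimension two. So the set $\mathcal S$ of unit vectors of $\cC_j$ is contained in finitely many Lipschitz images of cubes of dimension at most $m-1$. For $\varepsilon\le1$ it can be covered by $C\varepsilon^{-(m-1)}$ balls of radius $\varepsilon$.

For a centered Gaussian process with unit variance and such covering numbers, Talagrand's inequality \cite[Theorem 2.4]{tal} states that, for large $y$,
\[
P\Big(\sup_{h\in\mathcal S}Z(h)>y\Big)\le Cy^{m-1}P(N(0,1)>y)\le Cy^{m-2}e^{-y^2/2}.
\]
For $m=1$ this is just a union bound. The right side has the order of $P(\chi^2_m>y^2)$. By \eqref{cone} this proves (iii) for large $x$, and enlarging $C_0$ covers the other values.
\end{proof}

\begin{proof}[Proof of Theorem \ref{uniform}]
Let $L$ be as in \eqref{bern}. By the uniform moment bounds there is $L'\ge L$ such that $\pi_0([-L',L'])\ge1/2$ for every $\theta_0$. By \eqref{dens}, $A_3$ and $A_5$, the ratio of any two values of the invariant density on $[-L',L']$ is bounded uniformly in $\theta_0$. The density is thus uniformly bounded below there, and \eqref{bern} shows that $\Lambda_n$ is bounded uniformly in $n$ and $\theta_0$.

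By Lemma \ref{emp}, $\delta_n\to0$ uniformly in $\theta_0$, and the constant in Theorem \ref{main} does not depend on $\theta_0$. Hence
\[
\sup_{\theta_0\in\Theta}P_{\theta_0}\Big(\big|T_{p,n}(\hat\theta_{p,n},\theta_0)-\|\Pi_{\cM_n}Z\|^2\big|\ge s\Big)\to0 .
\]
Both claims now follow from
\[
P\big(\|\Pi_{\cM_n}Z\|^2>Q_n(\theta_0)\big)\le\alpha\le P\big(\|\Pi_{\cM_n}Z\|^2\ge Q_n(\theta_0)\big).\qedhere
\]
\end{proof}

\end{document}
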